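# The Computation–Communication Limit of Lightweight Federated Learning over Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight federated learning (FL) prunes models to save computation, quantizes gradients to save bandwidth, and controls power to limit packet loss. Its existing analyses bound the error of particular algorithms. We determine the error that the best algorithm can reach. Let device $u$ spend computational load $C_u$ and deliver $B_u$ bits. For a linear layer with $V=m^2$ weights, of which at most $s$ are nonzero in the optimal model, the minimax convergence gap has order

$$\frac{sV}{\Psi},\qquad \Psi=\sum_u\left[mB_u+\frac{C_u}{\log_2\big(2+C_u/(mB_u)\big)}\right].$$

This holds when data and uplink are not scarce, and either $s=V$ or every $C_u\ge mB_u$. The lower bound extends to nonlinear networks and allows any number of epochs and a free downlink. Hence pruning saves at most a logarithmic factor of load over dense training, even when a perfect sparse subnetwork exists. For sparse nonnegative weights and $C_u/(mB_u)\to\infty$, the gap is exactly $(1+o(1))\,sV/(\mathrm e\Psi)$. We also solve the joint design under delay and energy constraints up to absolute constants.

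## 1 Introduction

FL trains a model on data that remain on edge devices. Three obstacles arise when the devices are wireless.

- *Weak processors.* Updating every weight on every sample can be too slow.
- *Narrow uplinks.* A gradient is as large as the model.
- *Packet errors.* Reliable delivery costs energy.

Hou *et al.* [1] address all three in their lightweight FL (LTFL) framework. They bound its convergence gap by a sum of pruning, quantization and transmission terms, and minimize that bound under delay and energy constraints. Behind their design is a question that an upper bound cannot answer: how accurate a model can *any* scheme learn with these resources?

### 1.1 Related Works

Convergence bounds are known for FL with packet errors [2] and with pruned submodels [3], [4]. They concern specified update rules. The lottery ticket hypothesis [5] suggests that pruned training could be far cheaper than dense training when a good sparse subnetwork exists.

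Lower bounds for all algorithms usually constrain one resource. Braverman *et al.* [6] characterize sparse mean estimation under limited communication up to logarithmic factors. Barnes *et al.* [7] develop an approach through Fisher information. Memory bounds for sparse and planted problems appear in [8]–[11]. Cutting a stream into blocks and applying a communication bound, as in [10], is our starting point. That reduction alone does not give the logarithm in $\Psi$.

A logarithmic memory cost of summation is known for the coin problem, with one pass [12] and several passes [13]. Wu *et al.* [14] prove a Fisher information form for streaming mean estimation by telescoping information terms. Our Lemmas 2 and 3 follow this line, with an interactive uplink added. Fisher information concerns infinitesimal perturbations, so it does not by itself price the search for an unknown support. For that we prove a bound in relative entropy.

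Our pruning rules adapt sequential halving [15] and sequential testing for sparse recovery [16]. Table 1 summarizes the comparison.

**Table 1. Scope of the closest bounds.**

| Work | Algorithms covered | Resources | Target |
|---|---|---|---|
| [1] | LTFL | computation and uplink | smooth loss |
| [6] | all interactive | communication | sparse mean |
| [9] | all one-pass | memory | sparse regression |
| [13] | all multi-pass | memory | counters |
| [14] | all one-pass | memory | mean vector |
| This paper | all interactive, multi-pass | load and uplink jointly | sparse or dense layer |

### 1.2 Motivations and Contributions

Pruning makes a round cheaper, but the round then collects information about fewer weights. Deciding whether the trade pays requires a converse that counts computation and communication separately. Our contributions are as follows.

- We bound the information that any protocol can deliver about all single-weight changes of a network (Theorem 1). This yields a lower bound for every sparsity level (Theorem 2).
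- For a linear layer we match the bound up to absolute constants (Theorem 3). We also find the exact asymptotic cost of learning a sparse subnetwork with nonnegative weights (Theorem 4).
- We show that power control separates from learning, and obtain the optimal accuracy under delay and energy constraints (Theorem 5).

Section 2 gives the model and Section 3 the converse. Section 4 formulates the design problem, Section 5 solves it, and Section 6 concludes. Throughout, $\log$ and mutual information $\mathsf I$ use base 2, while relative entropy $\mathrm{KL}$ uses base $\mathrm e$. The letter $c$ denotes positive absolute constants that may change between occurrences, and $c_\eta$ may depend on $\eta$.

## 2 System Model

### 2.1 Transmission Model

At power $p\in[p^{\min},p^{\max}]$, device $u$ transmits at rate $R_u(p)$. Each packet is lost independently with probability $q_u(p)$, and the server detects the loss. The goodput $G_u(p)=R_u(p)(1-q_u(p))$ is assumed continuous and positive. The fading model of [1] is an example. The downlink is free.

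### 2.2 Wireless Federated Learning Model

Device $u$ holds $N_u$ samples, and $N=\sum_uN_u$. Sample $t$ consists of an input $x_t$ and a label

$$y_t=f(w;x_t)+\xi_t.$$

Here $w\in\mathbb R^V$ is unknown, $V\ge2$, and the $\xi_t$ are independent standard Gaussian vectors. The inputs are independent of the noise, and their law does not depend on $w$.

Each device reads its samples in a fixed cyclic order, as many times as needed. A *protocol* is an almost surely finite sequence of actions. Before each action, the server uses what it has received to choose a device and send it an arbitrary instruction. There are two kinds of action.

- *Advance.* The device moves to its next sample. It keeps only a *state*, which is a word of a prefix-free binary code named in the instruction.
- *Upload.* The device sends a packet whose length and power are named in the instruction.

States and packets are arbitrary functions of the current sample, the state with which it was reached, all past instructions, and a random tape. The server finally outputs $\hat w$.

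### 2.3 Model Pruning and Gradient Quantization

The *load* of a device is the expected total length of its states over all advances. Its *traffic* is the expected number of bits it delivers. We require load at most $C_u$ and traffic at most $B_u$ for every admissible $w$.

An LTFL round with pruning ratio $\rho$ and $b$-bit words carries $(1-\rho)V$ gradient accumulators past $N_u$ samples. Its load is $b(1-\rho)VN_u$, which is proportional to the cycle count in [1]. Quantization determines the traffic. The model also covers local SGD, error feedback, sketching, low-rank updates and adaptive masks.

## 3 Convergence Analysis of FL

### 3.1 Basic Assumptions

Fix base weights $w_0$. Suppose the admissible set contains every $w_0+\tau\mathbf 1_S$ with $|S|\le s$ and $0<\tau\le\tau_0$. For such a point $w$, let $D_t$ be the matrix with columns

$$f(w+\tau e_i;x_t)-f(w;x_t),\qquad i=1,\dots,V.$$

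**Assumption 1.** There are $\Lambda>0$ and an integer $m\le\min_uN_u$ with the following property. For all these $w,\tau$ and every set $I$ of at most $m$ cyclically consecutive samples on one device,

$$\Big\|\sum_{t\in I}D_t^\top D_t\Big\|_{\rm op}\le\Lambda\tau^2m.$$

**Assumption 2.** $B_u\ge256\,V\log(NV)$ for every $u$.

Assumption 1 is a finite-difference bound on the Gauss–Newton matrix of a mini-batch. It requires neither convexity nor identically distributed inputs. Assumption 2 allows logarithmically many bits per weight over the whole of training. Define

$$\chi_u=\frac{C_u}{mB_u},\qquad \Psi_u=mB_u+\frac{C_u}{\log(2+\chi_u)},\qquad \Psi=\sum_u\Psi_u. \tag{1}$$

### 3.2 Convergence Analysis

Fix $w$ and $\tau$, put $\kappa=\Lambda\tau^2$, and take expectations under $w$. In Lemmas 1–4, also fix the inputs, the random tapes and the uniform variables that decide packet losses, and stop after finitely many actions. In these lemmas $C_u,B_u$ denote the resulting conditional costs.

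Regard each sample as a party. A delivered packet is a *public* message, and a state is a *private* message to the next sample. Earlier public messages determine the sender, kind and code of each action.

We may *cut* a device as follows. Some sample passes on states of expected total length at most $C_u/N_u$. Declare those states public, and renumber so that this sample is last. The public messages of the device then have expected total length at most

$$\tilde B_u=B_u+C_u/N_u.$$

On a cut device, $(t-\ell,t]$ denotes the samples numbered in that interval. Sums over $t$ range over $\mathbb Z$.

For a set $I$ of samples, let $Z_I$ be their labels. Its *view* $Y_I$ consists of all public messages and all states entering or leaving $I$. Put

$$g_I=\sum_{t\in I}D_t^\top\xi_t,\qquad S_I=\mathbb E[g_I\mid Y_I],\qquad \|X\|_{L^2}^2=\mathbb E\|X\|^2 .$$

**Lemma 1.** Given the views of disjoint sets, their labels are independent, and each $Z_I$ has the same law as it has given $Y_I$ alone. This also holds for views up to any action.

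**Lemma 2.** Each cut device has a function $A:\mathbb Z_{\ge0}\to[0,C_u]$, with $A(0)=0$, such that for $0\le\ell'<\ell$,

$$\sum_t\mathsf I\big(Z_{(t-\ell,t-\ell']};Y_{(t-\ell,t]}\big)\le\ell\tilde B_u+A(\ell)-A(\ell').$$

**Lemma 3.** On a cut device let $\phi(d)=d^{-1}\sum_t\|S_{(t-d,t]}\|_{L^2}^2$. Fix an integer $K\ge2$ and put $\theta_K=(1-1/K)\sum_{n=2}^K1/n$. For $d=K^Jm$,

$$\phi(d)\le(1+o(1))\,\frac{2\ln2\cdot\kappa\,(C_u+K^2d\tilde B_u)}{\theta_KJ}\qquad(J\to\infty),$$

where $o(1)$ depends only on $K$ and $J$.

The next lemma passes from this linear quantity to a finite change of the weights. Let $L_{I,i}$ be the likelihood ratio of $w+\tau e_i$ to $w$ on $Z_I$.

**Lemma 4.** Suppose $\|\sum_{t\in I}D_t^\top D_t\|_{\rm op}\le a$ and $\gamma:=\sqrt{32a\ln(NV)}\le1/2$. Then

$$\sum_{i=1}^V\mathbb E\big[-\ln\mathbb E[L_{I,i}\mid Y_I]\big]\le\tfrac12\|S_I\|_{L^2}^2+c\gamma a\,\mathsf I(Z_I;Y_I)+c(NV)^{-3}.$$

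*Proofs.* See Appendix A. ∎

Let $P_w$ be the law of everything the server knows at the end.

**Theorem 1.** Under Assumptions 1 and 2, let $\kappa=\Lambda\tau^2\le2V/\Psi$. For every $\eta>0$, every protocol satisfies

$$\sum_{i=1}^V\mathrm{KL}(P_w\,\|\,P_{w+\tau e_i})\le\kappa\sum_u\big[(1+\eta)\Psi_u+c_\eta mB_u\big]+\frac c{(NV)^2}. \tag{2}$$

The budgets need only hold under $w$.

**Theorem 2.** Under Assumptions 1 and 2, every protocol satisfies

$$\sup_w\mathbb E\|\hat w-w\|^2\ge c\,s\,\min\Big\{\tau_0^2,\frac V{\Lambda\Psi}\Big\}.$$

*Proofs.* See Appendix B. ∎

**Remark 1.** A protocol may concentrate its resources on a weight once that weight looks important. Bound (2) still applies, because it charges the protocol in the situation where that weight has not changed. The cost comes from ruling out the other weights.

## 4 Performance Evaluation and Problem Formulation

### 4.1 Convergence Gap

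From now on we consider a *linear layer*, $y=Wx+\xi$. The inputs are independent and uniform on $\{\pm1\}^m$, and $V=m^2$. The class $\mathcal W_s$ consists of the $m\times m$ matrices with at most $s$ nonzero entries and rows of Euclidean norm at most 1.

The population loss $F(W')=\frac12\mathbb E\|y-W'x\|^2$ has gradient $W'-W$. We measure the convergence gap by the squared gradient norm:

$$\Gamma=\sup_{W\in\mathcal W_s}\mathbb E\|\nabla F(\hat W)\|_F^2=\sup_{W\in\mathcal W_s}\mathbb E\|\hat W-W\|_F^2 .$$

Let $\Gamma^*$ be its infimum over protocols within the budgets. Call an instance *$\lambda$-regular* if, for every $u$,

$$N\le\mathrm e^m,\qquad B_u\ge\lambda V\log(NV),\qquad N_u\ge\lambda\,\frac{\Psi_u}V\log^3\frac{2V}s .$$

The last condition says that the devices have enough data to use their budgets.

### 4.2 Delay and Energy Consumption Model

As in [1], computing time and energy are proportional to load, with coefficients $t_u$ and $e_u$. Let $\mathsf T_u$ and $\mathsf E_u$ be the expected airtime and transmit energy, including lost packets. Over the whole of training, the device has expected busy time $t_uC_u+\mathsf T_u$ and expected energy $e_uC_u+\mathsf E_u$.

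### 4.3 Problem Formulation

$$\mathcal P1:\quad\inf_{\text{protocols}}\Gamma\qquad\text{s.t.}\quad t_uC_u+\mathsf T_u\le T^{\max},\quad e_uC_u+\mathsf E_u\le E^{\max}\quad\forall u.$$

## 5 Algorithm Design

### 5.1 Optimal Quantization Strategy

"Rounding to grid $h$" means unbiased stochastic rounding to an adjacent multiple of $h$. Fix $\eta\in(0,1]$. By Kraft's inequality, the integers have a prefix-free code of lengths at most $(1+\eta)\log(1+|z|)+c_\eta$. All grid indices use this code. The server requests uploaded codewords bit by bit, and repeats a request after a loss.

**Algorithm 1 (probing a set $\mathcal A$ of $k$ weights).** Take a reference matrix $W^0$ with row norms at most 1, a round length $\ell\ge m$, and a number of rounds $\Omega\ge\log\ell$. Put $r=\lceil k/m\rceil$, and initialize the pruned model at $\omega=0\in\mathbb R^{\mathcal A}$. Round $j=1,\dots,\Omega$ uses $\ell$ new samples.

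1. For each sample, round $y-W^0x$ to grid $\eta$, obtaining $\tilde y$, and buffer $(x,\tilde y)$. For $i=(a,b)$ write $z_i=W^0_i+\tilde y_ax_b$.
2. After every $r$ samples, and at the end of the round, sum the stochastic gradients $\omega_i-z_i$ over the buffer, for $i\in\mathcal A$. Round the sums to grid $\eta\sqrt r$, add them to accumulators, and empty the buffer.
3. Round the accumulators to grid $\eta\sqrt\ell$, upload the result $\bar g$, and reset them. The server sets $\omega\leftarrow\omega-\bar g/(j\ell)$.

**Lemma 5.** For $i=(a,b)$, the error $\omega_i-W_i$ is centered and sub-Gaussian with variance proxy $(1+\|W_a-W^0_a\|^2+\eta^2)/(\Omega\ell)$. The traffic is at most $c_\eta\Omega k$, and the load is at most

$$\Omega\ell k\Big[\frac{1+\eta}2\Big(\log\frac\ell m+\log\frac Vk\Big)+c_\eta\Big].$$

*Proof.* See Appendix C. ∎

A *pooled probe* runs Algorithm 1 on all devices and averages the outputs in proportion to their sample counts. Its variance proxy has $n=\sum_u\Omega_u\ell_u$ in place of $\Omega\ell$.

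In *raw mode*, a device instead uploads each $(x,\tilde y)$, using $W^0=0$ and $\eta=1$. This costs no load and at most $cm$ expected bits per sample. Each resulting $z_i$ has mean $W_i$ and variance proxy at most 3.

### 5.2 Optimal Model Pruning Strategy

**Algorithm 2 (halving).** Start with a set $\mathcal A$ of $k$ weights. At stage $j$, run a pooled probe on the current set, with $W^0=0$, $\eta=1$ and $j^2\Omega_u$ rounds on device $u$. If the set has fewer than $4s$ weights, output their estimates and zero elsewhere. Otherwise keep the half with the largest estimated magnitudes, rounding the count up, and continue.

**Lemma 6.** The expected squared error on $\mathcal A$ is at most $50s/\sum_u\Omega_u\ell_u$. Device $u$ uses traffic at most $c\Omega_uk$, load at most $c\Omega_u\ell_u[k\log(2\ell_u/m)+V]$, and at most $\Omega_u\ell_u\log^3(2V/s)$ samples.

**Theorem 3.** There is an absolute constant $\lambda_0$ such that the following holds for $\lambda_0$-regular instances. If $s=V$, or if $C_u\ge mB_u$ for all $u$, then

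$$\Gamma^*=\Theta\Big(\frac{sV}\Psi\Big)$$

with absolute constants. The lower bound holds in all other cases too. In every case, training without pruning and then keeping the $s$ largest weights attains $\Gamma\le c\,sV\log(2V)/\Psi$.

*Proofs.* See Appendix C. ∎

**Remark 2.** Consider identical devices with total load $C$ and total traffic $B$. Reaching gap $\varepsilon$ requires

$$B\ge c\,\frac{sm}\varepsilon\qquad\text{or}\qquad C\ge c\,\frac{sV}\varepsilon\log\Big(2+\frac C{mB}\Big).$$

Up to a factor $\log V$, the first is the cost of uploading raw samples and the second is the cost of dense training. If the support were known, Lemma 5 would need load only $s^2/\varepsilon$, up to logarithms. The saving of $V/s$ offered by the sparse subnetwork is spent on finding it.

For very sparse models the constant can be determined.

**Theorem 4.** Consider $\lambda$-regular instances with $\lambda\to\infty$, $V/s\to\infty$ and $\min_u\chi_u\to\infty$. If $\mathcal W_s$ is restricted to nonnegative matrices, then

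$$\Gamma^*=(1+o(1))\,\frac{sV}{\mathrm e\,\sum_uC_u/\log\chi_u}.$$

Without the restriction, $\Gamma^*$ lies between $1-o(1)$ and $2+o(1)$ times this value.

*Proof.* See Appendix D. ∎

The optimal rule uses a rising threshold. It prunes a weight once its average estimate over $j$ stages falls to $\frac\tau2(1-M/j)$ or below, where $\tau^2\approx V/\Psi$ and $M$ is a large constant.

### 5.3 Joint Optimization with Power Control

Define

$$C_u^*=\min\Big\{\frac{T^{\max}}{t_u},\frac{E^{\max}}{e_u}\Big\},\qquad B_u^*=\max_pG_u(p)\min\Big\{T^{\max},\frac{E^{\max}}p\Big\}.$$

Let $p_u^*$ attain the maximum, and let $\Psi^*$ be (1) at these budgets.

**Theorem 5.** Suppose these budgets give a $2\lambda_0$-regular instance, and either $s=V$ or every $C^*_u\ge mB^*_u$. Then $\mathcal P1$ has value $\Theta(sV/\Psi^*)$. This order is attained with the constant powers $p_u^*$.

*Proof.* For every $p$,

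$$G_u(p)\le B_u^*\Big(\frac1{T^{\max}}+\frac p{E^{\max}}\Big).$$

Multiply by the airtime of each packet, sum, and take expectations. A feasible protocol therefore has traffic at most $2B_u^*$, and its load is at most $C_u^*$.

Conversely, at power $p_u^*$, load $C_u^*/2$ and traffic $B_u^*/2$ each use at most half of the time and half of the energy. Apply Theorem 3 to $(2C^*_u,2B^*_u)$ and to $(C^*_u/2,B^*_u/2)$, noting that $\Psi$ is homogeneous of degree one. ∎

**Remark 3.** Each $p_u^*$ comes from a one-dimensional search that does not involve the model or the data. Without a deadline, $\chi_u\ge1$ says that one delivered bit costs at least as much energy as $m$ units of load. Up to constants, this is where local training overtakes uploading samples for dense models.

## 6 Conclusion

We determined the accuracy that a computation budget and an uplink budget can jointly buy. Pruning improves it by at most a logarithmic factor, and power control can be optimized separately.

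The results have limits. Load is a product of storage and time. It matches the cycle model of [1], but does not count arithmetic for arbitrary algorithms. Reshuffling between epochs is not covered, and the upper bounds concern a linear layer. A factor $\log V$ remains open for sparse models when some $C_u<mB_u$. A factor 2 remains open in the exact constant when signs are unknown.

## Appendix A: Proofs of Lemmas 1–4

We use one standard inequality. If $\xi$ is standard Gaussian and $h$ is a vector-valued $L$-Lipschitz map, then for any $Y$,

$$\big\|\mathbb E[h(\xi)\mid Y]-\mathbb Eh(\xi)\big\|_{L^2}^2\le2\ln2\cdot L^2\,\mathsf I(\xi;Y). \tag{A.1}$$

Indeed, every unit projection of $h(\xi)$ is sub-Gaussian with proxy $L^2$ [17, Thm. 5.5]. By the transportation lemma [17, Lemma 4.18], a change of measure moves its mean by at most $\sqrt{2L^2\,\mathrm{KL}}$. Apply this to the conditional law given each value of $Y$, maximize over projections, square, and average.

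**Proof of Lemma 1.** This is the rectangle property of protocols. Merge each set into one party, and merge the remaining samples into another. Fix values for all messages that are public or pass between these parties.

By induction on the actions, these values occur exactly when every party, fed its prescribed incoming messages, produces its prescribed outgoing messages. The condition on party $I$ involves only $Z_I$ and the value of $Y_I$. We are therefore conditioning independent labels on a product set. ∎

**Proof of Lemma 2.** Let $\mu_{t,\nu}$ be the private state sent by sample $t$ at action $\nu$, or a blank if there is none. Write $Y^{<\nu}$ for a view before that action. For $\ell\ge1$, define

$$A(\ell)=\sum_{t,\nu}H\big(\mu_{t,\nu}\mid Y^{<\nu}_{(t-\ell,t]}\big).$$

The conditioning determines the prefix-free code, so $0\le A(\ell)\le C_u$.

Let $I=(t-\ell,t]$, $I'=(t-\ell',t]$ and $I''=I\setminus I'$. Expand $\mathsf I(Z_{I''};Y_I)$ by the chain rule over actions. There are three kinds of message in the view.

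- A message sent from outside $I$ is a function of $Y_I^{<\nu}$ and the outside labels. It contributes zero by Lemma 1, since $I$ and its complement have the same view.
- A public message sent from $I$ contributes at most its expected length.
- The state $\mu=\mu_{t,\nu}$ contributes $H(\mu\mid Y_I^{<\nu})-H(\mu\mid Y_I^{<\nu},Z_{I''})$.

Suppose $\ell'\ge1$. The pair $(Y_I^{<\nu},Z_{I''})$ is a function of $Y_{I'}^{<\nu}$ and the labels outside $I'$. Given $Y_{I'}^{<\nu}$, the state $\mu$ is a function of $Z_{I'}$, and so is independent of those labels. Hence

$$H(\mu\mid Y_I^{<\nu},Z_{I''})\ge H(\mu\mid Y_{I'}^{<\nu}).$$

If $\ell'=0$, bound the left side below by zero. Now sum over $\nu$ and $t$. Each sample belongs to $\ell$ of the intervals $I$, which gives the term $\ell\tilde B_u$. ∎

**Proof of Lemma 3.** Put $\kappa'=2\ln2\cdot\kappa$. Let $d$ be any multiple of $m$ and let $2\le n\le K$. Split $I=(t-nd,t]$ into its first $d$ positions $I''$ and the rest $I'$.

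By Lemma 1, $X=S_{I''}+S_{I'}$ is the conditional mean of $g_I$ given both views. The same lemma gives $\mathbb E\langle S_{I''},S_{I'}\rangle=\mathbb E\langle g_{I''},g_{I'}\rangle=0$. The two views determine $Y_I$, so $S_I=\mathbb E[X\mid Y_I]$. Thus

$$\delta_I:=\|X-S_I\|_{L^2}^2=\|S_{I''}\|_{L^2}^2+\|S_{I'}\|_{L^2}^2-\|S_I\|_{L^2}^2 .$$

Let $\Phi_n=\sum_t\|S_{(t-nd,t]}\|_{L^2}^2$ and $\Delta_n=\sum_t\delta_I=\Phi_1+\Phi_{n-1}-\Phi_n\ge0$. It follows that

$$\Phi_n\le n\Phi_1,\qquad \sum_{n=2}^K\Delta_n=Kd\,[\phi(d)-\phi(Kd)]\ge0 .$$

Let $P=\mathbb E[g_{I''}\mid Y_I]=\mathbb E[S_{I''}\mid Y_I]$. By Young's inequality,

$$\mathbb E\langle P,S_I\rangle=\|S_{I''}\|_{L^2}^2-\mathbb E\langle S_{I''},X-S_I\rangle\ge\Big(1-\frac1{2K}\Big)\|S_{I''}\|_{L^2}^2-\frac K2\delta_I .$$

Expanding $\|P-S_I/n\|_{L^2}^2\ge0$ and summing over $t$ gives

$$\sum_t\|P\|_{L^2}^2\ge\Big(1-\frac1K\Big)\frac{\Phi_1}n-K\Delta_n .$$

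By Assumption 1, $g_{I''}$ is $\sqrt{\kappa d}$-Lipschitz in the noise. So (A.1) and Lemma 2 bound the left side by

$$\kappa'd\,[nd\tilde B_u+A(nd)-A((n-1)d)].$$

Sum over $n$ and divide by $d$:

$$\theta_K\phi(d)\le\kappa'\big[K^2d\tilde B_u+A(Kd)-A(d)\big]+K^2\big[\phi(d)-\phi(Kd)\big]. \tag{A.2}$$

Write $\phi_j=\phi(K^jm)$, which is nonincreasing in $j$, and put $Q=\kappa'(C_u+K^{J+2}m\tilde B_u)$. Telescoping (A.2) gives

$$\theta_K(j-i)\phi_j\le Q+K^2\phi_i\qquad(0\le i<j\le J).$$

Also $\phi_0\le Q$, by (A.1) and Lemma 2 with $\ell'=0$. Put $j_0=\lceil\sqrt J\rceil$. The pair $(0,j_0)$ gives $\phi_{j_0}\le(1+K^2)Q/(\theta_Kj_0)$. The pair $(j_0,J)$ then gives $\phi_J\le(1+o(1))Q/(\theta_KJ)$. ∎

**Proof of Lemma 4.** Drop the index $I$. We have $L_i=\mathrm e^{g_i-v_i/2}$, where $g_i\sim\mathcal N(0,v_i)$ and $v_i\le a\le\gamma/2$. Let $\hat g_i$ be $g_i$ clipped to $[-\gamma,\gamma]$. Gaussian tail bounds give

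$$\mathbb E(g_i-\hat g_i)^2\le(NV)^{-16},\qquad \mathrm e^{-v_i/2}\,\mathbb E\mathrm e^{\hat g_i}\ge\mathbb P\{\mathcal N(v_i,v_i)\le\gamma\}\ge1-(NV)^{-4}.$$

Put $X_i=\mathrm e^{\hat g_i}/\mathbb E\mathrm e^{\hat g_i}$, which has mean 1 and lies in $[\mathrm e^{-2\gamma},\mathrm e^{2\gamma}]$. Apply Jensen's inequality under the conditional law tilted by $\mathrm e^{\hat g_i}$. The tilting density is at most $\mathrm e^{2\gamma}$, so

$$\mathbb E[\mathrm e^{g_i}\mid Y]\ge\mathbb E[\mathrm e^{\hat g_i}\mid Y]\exp\big(-\mathrm e^{2\gamma}\,\mathbb E[\,|g_i-\hat g_i|\mid Y]\big).$$

For $z\ge\mathrm e^{-2\gamma}$ we have $-\ln z\le1-z+\frac12\mathrm e^{4\gamma}(z-1)^2$. Combining these bounds,

$$\sum_i\mathbb E\big[-\ln\mathbb E[L_i\mid Y]\big]\le\tfrac12\mathrm e^{4\gamma}\big\|\mathbb E[X-\mathbf 1\mid Y]\big\|_{L^2}^2+c(NV)^{-3}. \tag{A.3}$$

Write $X-\mathbf 1=g+(X-\mathbf 1-\hat g)+(\hat g-g)$. The middle term is centered. Its $i$th coordinate is a function of $g_i$ with Lipschitz constant at most $\mathrm e^{2\gamma}-1\le4\gamma$. It is therefore $4\gamma\sqrt a$-Lipschitz in the noise. By (A.1),

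$$\big\|\mathbb E[X-\mathbf 1\mid Y]\big\|_{L^2}\le\|S\|_{L^2}+4\gamma\sqrt{2a\,\mathsf I(Z;Y)}+(NV)^{-7}.$$

The left side is at most $2\sqrt V$, so the last term changes its square by at most $c(NV)^{-3}$. Finally, $\|S\|_{L^2}^2\le2a\,\mathsf I(Z;Y)$ by (A.1), and $\mathrm e^{4\gamma}\le1+c\gamma$. Substituting in (A.3) proves the lemma. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Revealing the inputs and all auxiliary randomness can only increase relative entropy. The block lengths below depend only on the original budgets, and every bound is affine in the conditional costs. We may therefore fix this randomness and average at the end. We may also truncate the protocol, since relative entropy is continuous along increasing $\sigma$-fields.

Partition all samples into blocks. The block views together contain every delivered packet. By Lemma 1, their joint likelihood ratio is $\prod_I\mathbb E[L_{I,i}\mid Y_I]$. Hence

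$$\sum_i\mathrm{KL}(P_w\|P_{w+\tau e_i})\le\sum_I\sum_i\mathbb E\big[-\ln\mathbb E[L_{I,i}\mid Y_I]\big].$$

On device $u$ we use blocks of length at most $d$, where $d$ is a multiple of $m$ and $d\le\Psi_u/B_u$. Take $a=\kappa d$. Assumption 2 and $\kappa\le2V/\Psi_u$ give

$$\gamma^2\le\frac{dB_u}{4\Psi_u}\le\frac14,$$

so Lemma 4 applies. There are at most $N$ blocks, and their additive errors total at most $c(NV)^{-2}$.

On a cut device, average over the $d$ shifts of the partition into intervals of length $d$. By Lemmas 2 and 4, the device contributes at most

$$\tfrac12\phi(d)+c\gamma\kappa\,(d\tilde B_u+C_u). \tag{B.1}$$

Since $\theta_K/\ln K\to1$, we can choose $K$ and $\epsilon\in(0,1/2)$ with $\ln K/[\theta_K(1-2\epsilon)]<1+\eta$. Write $\chi=\chi_u$. Below, "large" means above a threshold depending only on $\eta$.

*Case 1: $\chi$ is large and $N_u\ge m\chi^{1-\epsilon}$.* Cut the device. Take $d=K^Jm$, with $J$ maximal subject to $K^J\le\chi^{1-2\epsilon}$. Then

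$$d\tilde B_u\le2\chi^{-\epsilon}C_u,\qquad \gamma=o(1/\log\chi),\qquad J\ln K=(1-2\epsilon+o(1))\ln\chi .$$

By Lemma 3, (B.1) is at most $(1+\eta)\kappa\Psi_u$.

*Case 2: $\chi$ is large and $N_u<m\chi^{1-\epsilon}$.* Leave the device uncut and use it as one block, with $d=m\lceil\chi^{1-\epsilon}\rceil$. Only packets leave this block, so the chain rule used for Lemma 2 gives $\mathsf I(Z_I;Y_I)\le B_u$. By (A.1) and Lemma 4, the contribution is at most $c\kappa dB_u\le\kappa\Psi_u$.

*Case 3: $\chi$ is not large.* Cut the device and take $d=m$. By (A.1), Lemma 2 and $N_u\ge m$, (B.1) is at most $c\kappa(mB_u+2C_u)\le c_\eta\kappa mB_u$.

Summing over devices proves (2). ∎

**Proof of Theorem 2.** Let $\Gamma$ be the worst-case squared error. Fix $1\le s'\le s$ and $\epsilon\in(0,1)$. Draw a uniform set $S$ of size $s'-1$ and a uniform index $i\notin S$. Define the following probabilities, averaged over $(S,i)$:

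- $\alpha$ is the probability that $(\hat w-w_0)_i>\epsilon\tau$ under $w_0+\tau\mathbf 1_S$;
- $\beta$ is the probability that $(\hat w-w_0)_i\le\epsilon\tau$ under $w_0+\tau\mathbf 1_{S\cup\{i\}}$.

Given $S\cup\{i\}$, the index $i$ is uniform in that set. Therefore

$$\Gamma\ge(V-s'+1)\epsilon^2\tau^2\alpha,\qquad\Gamma\ge s'(1-\epsilon)^2\tau^2\beta. \tag{B.2}$$

Let $\mathcal K$ be the right side of (2). Data processing and convexity give, for the binary relative entropy,

$$\mathrm{kl}(1-\alpha\,\|\,\beta)\le\frac{\mathcal K}{V-s'+1}. \tag{B.3}$$

Now choose $s'=\lceil s/2\rceil$, $\epsilon=1/2$ and $\tau^2=\min\{\tau_0^2,V/(\Lambda\Psi)\}$. Then $V-s'+1\ge\max\{s',V/2\}$, and taking $\eta=1$ gives $\mathcal K\le cV$. The Bretagnolle–Huber inequality [18, Lemma 2.6] gives

$$\alpha+\beta\ge\tfrac12\exp\big(-\mathrm{kl}(1-\alpha\|\beta)\big)\ge c.$$

By (B.2), $\Gamma\ge cs\tau^2$. ∎

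## Appendix C: Proofs of Lemmas 5 and 6 and Theorem 3

**Proof of Lemma 5.** For $i=(a,b)$,

$$z_i-W_i=x_b\Big[\sum_{b'\ne b}(W-W^0)_{ab'}x_{b'}+\xi_a+\text{rounding error}\Big].$$

By Hoeffding's lemma, rounding to grid $h$ has conditional variance proxy $h^2/4$. So $z_i-W_i$ is centered with proxy $1+\|W_a-W_a^0\|^2+\eta^2/4$.

Step 2 rounds at most $2\ell/r$ times per round, adding proxy $\eta^2\ell/2$. Step 3 adds $\eta^2\ell/4$. The server's update makes $\omega$ the average over rounds of $\omega_{\rm old}-\bar g/\ell$. Each such term is the mean of $z$ in that round, minus the rounding errors of Steps 2 and 3 divided by $\ell$. This proves the error claim. The numerator of the proxy is at most 6.

After the first round, $\mathbb E(\omega_i-W_i)^2\le6/\ell$. Every accumulator and upload then has second moment at most $\ell^2\cdot6/\ell+6\ell=12\ell$. By Jensen's inequality, an accumulator has expected length at most $\frac{1+\eta}2\log(\ell/r)+c_\eta$, and an upload has expected length at most $c_\eta$.

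In the first round the second moments are at most $7\ell^2$. This adds at most $\log\ell\le\Omega$ bits per number in one of the $\Omega$ rounds, which $c_\eta$ absorbs. At an advance, the buffer holds at most $r-1<k/m$ samples, each of expected length at most $c_\eta m$. Finally, $\ell/r\le(\ell/m)(V/k)$. ∎

**Proof of Lemma 6.** Let $n=\sum_u\Omega_u\ell_u$. Stage $j$ has $k_j=\lceil k/2^{j-1}\rceil$ weights, each estimated with mean squared error at most $v_j=3/(j^2n)$.

At a non-final stage at least $2s$ weights are kept, so at least $k_j/4$ kept weights are zeros of $W$. The smallest kept magnitude $\zeta$ thus satisfies $\mathbb E\zeta^2\le4v_j$. A discarded nonzero weight has

$$W_i^2\le2\zeta^2+2(\omega_i-W_i)^2.$$

There are at most $s$ of these, so the stage loses at most $10sv_j$ in expectation. The final stage loses at most $4sv_j$. The total is at most $50s/n$.

There are at most $\log(2V/s)$ stages, which gives the sample count. For the costs, sum Lemma 5 over stages, using $k2^{1-j}\le k_j\le k2^{2-j}$, $\sum_jj^32^{-j}<\infty$ and $k\log(V/k)\le V$. ∎

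**Proof of Theorem 3.** *Lower bound.* For the linear layer,

$$\sum_{t\in I}D_t^\top D_t=\tau^2I_m\otimes\sum_{t\in I}x_tx_t^\top.$$

An $m'\times m$ random sign matrix has norm at most $\sqrt{m'}+c\sqrt m$, except with probability $2\mathrm e^{-3m}$ [19, Thm. 4.6.1]. Take a union bound over at most $N\le\mathrm e^m$ runs of samples. With probability at least $1-2\mathrm e^{-2m}$, Assumption 1 holds with batch size $m'$ and

$$\Lambda=\big(1+c\sqrt{m/m'}\big)^2. \tag{C.1}$$

Take $m'=m$ and condition on this event, which at most doubles the budgets. Apply Theorem 2 with $w_0=0$ and $\tau_0^2=1/m$. Since $V/\Psi\le1/m$, we obtain $\Gamma^*\ge csV/\Psi$.

*Upper bound.* On a device with $\chi_u\ge1$, take

$$\ell_u=\lceil\Psi_u/B_u\rceil,\qquad\Omega_u=\lfloor B_u/(c_1V)\rfloor,$$

where $c_1$ is a large absolute constant. Then $\log(2\ell_u/m)\le c\log(2+\chi_u)$ and $\Psi_u\log(2+\chi_u)\le3C_u$. So the costs in Lemmas 5 and 6, with $k=V$ and $\eta=1$, fit the budgets. For large $\lambda_0$, regularity supplies enough samples and gives $\Omega_u\ge\log\ell_u$. Moreover $\Omega_u\ell_u\ge c\Psi_u/V$. If every $\chi_u\ge1$, Lemma 6 now gives $\Gamma\le csV/\Psi$.

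In general, let those devices probe all $V$ weights, and let the others use raw mode. A raw device delivers $\lfloor B_u/(c_1m)\rfloor\ge c\Psi_u/V$ samples. The pooled estimate has variance proxy $cV/\Psi$ per weight, which settles $s=V$.

For general $s$, let $\zeta$ be the largest entrywise error, so that $\mathbb E\zeta^2\le cV\log(2V)/\Psi$. Keep the $s$ estimates of largest magnitude. A discarded nonzero weight was displaced by a zero weight, so it has magnitude at most $2\zeta$. The squared error is therefore at most $5s\zeta^2$. ∎

## Appendix D: Proof of Theorem 4

Here $\Psi=(1+o(1))\sum_uC_u/\log\chi_u$, and $m\ge\ln N\to\infty$. Fix $\eta\in(0,1/2)$.

**Lower bound.** In (C.1), take $m'$ to be a constant multiple of $m$ such that $\Lambda\le1+\eta$. The corresponding event has probability $1-o(1)$. Conditioning on it and replacing $m$ by $m'$ in (1) change $\Psi$ by a factor $1+o(1)$.

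Take $\tau^2=V/\Psi$ and $s'=s$ in (B.2) and (B.3). All matrices used there are nonnegative. Since $m'B_u=o(\Psi_u)$ and $s=o(V)$, Theorem 1 gives

$$\mathrm{kl}(1-\alpha\,\|\,\beta)\le(1+\eta)^2+o(1).$$

We may assume $\Gamma\le s\tau^2$. Then (B.2) gives $\alpha\to0$ for each fixed $\epsilon$. With $h$ the binary entropy in nats,

$$\mathrm{kl}(1-\alpha\|\beta)\ge(1-\alpha)\ln(1/\beta)-h(\alpha).$$

Hence $\beta\ge\mathrm e^{-(1+\eta)^2}-o(1)$. Use (B.2) again and let $\epsilon,\eta\to0$. This gives $\Gamma^*\ge(1-o(1))sV/(\mathrm e\Psi)$.

**Upper bound.** Let $M$ be a large integer depending on $\eta$, and let $c_2$ be a large constant depending on $\eta$ and $M$. Put $\sigma^2=1+2\eta$ and

$$\Omega_u=\Big\lfloor\frac{B_u}{c_2V}\Big\rfloor,\quad\ell_u=\Big\lfloor\frac{2\Psi_u}{(1+\eta)^4M\Omega_uV}\Big\rfloor,\quad n=\sum_u\Omega_u\ell_u,\quad\tau^2=\frac{2\sigma^2}{Mn}.$$

Eventually $\ell_u\ge m$ and $\Omega_u\ge\log\ell_u$. Also

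$$\log(\ell_u/m)=(1+o(1))\log\chi_u,\qquad\tau^2=(1+o(1))\,\sigma^2(1+\eta)^4\,V/\Psi .$$

The protocol has three phases, and its output is clipped entrywise to $[-1,1]$.

*Phase 1: reference.* One device spends half its traffic in raw mode. Project the rows of the resulting estimate onto the unit ball to obtain $W^0$. Before projection, each entry has variance proxy at most $c/(\lambda m\log(NV))$. So every row satisfies $\|W_a-W^0_a\|^2\le\eta$, except with probability $o(1/(NV))$.

Failure adds $o(1/N)=o(sV/\Psi)$ to the error. On failure, the conditional load of the later phases is still $O_{\eta,M}(C_u)$ by Lemmas 5 and 6, so it adds $o(C_u)$ to the load. From now on assume success.

*Phase 2: sequential pruning.* Starting with all weights, run $M^2$ pooled probes with reference $W^0$. Let $X_j$ be the estimate of a given weight at stage $j$, and put $U_j=1-2X_j/\tau$. Prune the weight as soon as $U_1+\dots+U_j\ge M$.

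If the true weight is $\theta$, then $U_j$ has conditional mean $1-2\theta/\tau$ and variance proxy $4\sigma^2/(n\tau^2)=2M$. For the analysis, set $U_j$ equal to this mean after pruning.

Suppose $\mu=2\theta/\tau-1>0$. Then $\exp\big(\frac\mu M\sum_{l\le j}U_l\big)$ is a supermartingale, so the weight is pruned with probability at most $\mathrm e^{-\mu}$. The expected loss from pruning any one nonzero weight is thus at most

$$\sup_{\theta\ge0}\theta^2\min\{1,\mathrm e^{1-2\theta/\tau}\}=\tau^2/\mathrm e. \tag{D.1}$$

For a zero weight, let $T\le M^2$ be the number of stages in which it is probed. Optional stopping and the sub-Gaussian maximal inequality give

$$\mathbb ET=\mathbb E\sum_{j\le T}U_j\le M+\mathbb E\max_{j\le M^2}|U_j|\le M+1+c\sqrt{M\ln M}.$$

It survives all stages with probability at most $\exp\big(-(M^2-M)^2/(4M^3)\big)\le\mathrm e^{-M/16}$.

The nonzero weights account for at most $sM^2=o(V)$ probed entries. So for large $M$, the expected number of probed entries over all stages is at most $(1+\eta)MV$. The expected number of survivors is at most $V\mathrm e^{-M/16}+s$.

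*Phase 3: survivors.* Run Algorithm 2 on the survivors with $M^2\Omega_u$ in place of $\Omega_u$. By Lemma 6, its error is at most $50s/(M^2n)\le25s\tau^2/M$.

*Costs.* Put $Q_u=\frac12M\Omega_u\ell_uV\log\chi_u$, so that $Q_u\le(1+o(1))C_u/(1+\eta)^4$.

By Lemma 5 and $k\log(V/k)\le V$, Phase 2 has load at most $((1+\eta)^2+o(1))Q_u$. By Lemma 6, Phase 3 has load at most $(cM\mathrm e^{-M/16}+o(1))Q_u$, which is at most $\eta Q_u$ for large $M$. The total load is therefore eventually below $C_u$.

These two phases have traffic $O_{\eta,M}(\Omega_uV)$ whether or not Phase 1 succeeds. This is at most $B_u/2$ for large $c_2$. Since $\lambda\to\infty$, there are enough samples.

*Error.* Adding (D.1) over the nonzero weights to the errors of Phases 1 and 3 gives

$$\Gamma\le\Big(\frac1{\mathrm e}+\frac{25}M+o(1)\Big)\,\sigma^2(1+\eta)^4\,\frac{sV}\Psi .$$

Let $M\to\infty$ and $\eta\to0$ to obtain the claim for nonnegative matrices.

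**Unknown signs.** The lower bound is unchanged. For the upper bound, run the test of Phase 2 on both $X_j$ and $-X_j$, and prune once both tests have fired. Bound (D.1) then holds with $|\theta|$. The bounds on the expected number of stages and the survival probability of a zero weight at most double. Halving every $\ell_u$ restores the load budget and doubles $\tau^2$. ∎
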